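# Bounds on the Number of Hidden Neurons When the Hidden Layer Is Fixed in Advance

Claude

*Autonomous unpublished manuscript*

*Abstract*—Huang and Huang showed that $k-1$ hidden threshold neurons realize every function on a given $k$-element set. This paper asks how many are needed if one hidden layer must serve *all* $k$-element subsets of a finite domain, so that only the output neuron is adjusted. In any fixed dimension $n$, every $N$-element domain requires $\Omega(N^{1/n}k^{1-1/n})$ neurons for $2\le k\le N$. For fixed $n\ge2$, the grid of side $q$ attains this order whenever $k\ge\log^2q$. On the vertices of the $n$-dimensional hypercube, $O(nk/\log n)$ random neurons suffice for every $k\ge n^2$. If $k$ is also at most a fixed power of $n$, this is optimal to within a constant factor, even among hidden layers made of arbitrary switching functions.

## I. INTRODUCTION

A multilayer perceptron (MLP) with one hidden layer of $k-1$ threshold neurons can realize any function on a $k$-element set $S$, and its hidden layer need not depend on the function [1]. The hidden layer does depend on $S$. The question studied here is "*how many more neurons does it take to remove the dependence on $S$?*" The hidden layer is chosen knowing only a finite domain $X$ and the number $k$. The inputs and their desired outputs are then selected, possibly by an adversary who has seen that layer.

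Two results of [1] are the extreme cases of this question. For $k=2$, the neurons must put the elements of $X$ in different regions, which is the problem behind the lower bound of [1] for injective functions. For $k=|X|$, the answer is $k-1$.

Fixed hidden layers go back to Rosenblatt [2]. Random layers that interpolate on *one* prescribed set are analyzed in [3], [4]. On the hypercube, making the standard one-set argument hold for all sets at once costs $O(n^{3/2}k)$ neurons, as noted in Section IV. Continuous maps under which any $k$ points become independent were introduced by Borsuk [5], and the recovery of point sets from complete projections is studied in [6].

The closest earlier result is that of Bshouty and Mazzawi [7]. They showed that a $0/1$ matrix with $N$ columns and $O(k+k\log(N/k)/\log k)$ rows can have any $k$ columns linearly independent. Their rows are unrestricted, so on the hypercube each is a table of $2^n$ bits. A threshold neuron has only $n+1$ parameters. We know of no earlier matching bounds for threshold neurons in the ranges treated below.

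Section II gives the lower bounds, including an extension of the bound of [1] from $k=2$ to all $k$. Section III shows that this extension cannot be improved in order: in fixed dimension $n\ge2$, the grid of side $q$ needs $\Theta(qk^{1-1/n})$ neurons once $k\ge\log^2q$.

Section IV treats the inputs of switching functions. For fixed $A$ and $n^2\le k\le n^A$, the answer is $\Theta(nk/\log n)$. In this range, threshold neurons therefore do as well as the unrestricted rows of [7], to within a constant factor. The main step is an inequality of the Littlewood–Offord type for random halfspaces. Section V restates the results for a network of given size.

## II. LOWER BOUNDS ON THE NUMBER OF HIDDEN NEURONS

A *neuron* is a function $h$ on the Euclidean space $E^n$ with $h(x)=1$ if $a^Tx>t$ and $h(x)=0$ otherwise. An MLP with hidden neurons $h_1,\dots,h_m$ has output

$$M(x)=\sum_{i=1}^m w^*(i)h_i(x)-t^*.$$

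The *support* of a function $\mu:X\to E$ is the set on which it is nonzero, and we write $\mu(h)=\sum_x\mu(x)h(x)$. Logarithms are to base two. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $n$ in Sections II and III, and they are absolute in Section IV.

*Definition 1:* Let $X\subset E^n$ be finite and $2\le k\le|X|$. A hidden layer is *$k$-universal* on $X$ if, for every $k$-element $S\subseteq X$ and every $f:S\to E$, some choice of $w^*,t^*$ gives $M=f$ on $S$. The least number of neurons in such a layer is $U(X,k)$.

*Observation 1:* The following are equivalent.

1. The layer is $k$-universal on $X$.
2. Every dichotomy of every $k$-element subset of $X$ is given by the sign of some output $M$.
3. No nonzero $\mu$ with at most $k$ elements in its support satisfies $\sum_x\mu(x)=0$ and $\mu(h_i)=0$ for all $i$.

*Proof:* Statements 1 and 3 both say that the vectors $(1,h_1(x),\dots,h_m(x))$ of any $k$ elements are linearly independent. Clearly 1 implies 2. If $\mu$ violates 3, then $\sum_x\mu(x)M(x)=0$ for every output, so $M$ cannot have the signs of $\mu$ on its support. ∇∇

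All bounds below therefore apply to classification as well. In particular, $U(X,k)\ge k-1$.

The next proof uses the cutting lemma of Chazelle and Friedman [8]: for $m$ hyperplanes in $E^n$ and $1<r\le m$, the space can be subdivided into at most $Cr^n$ possibly unbounded simplices, the interior of each meeting at most $m/r$ of the hyperplanes.

*Theorem 1:* For every $N$-element set $X\subset E^n$ and $2\le k\le N$,

$$U(X,k)\ge c\,N^{1/n}k^{1-1/n},$$

where $c>0$ depends only on $n$.

*Proof:* Take a smallest $k$-universal layer, with $m$ neurons. After slightly raising the thresholds, its hyperplanes are distinct and avoid $X$. If $k=2$, different elements lie in different regions, so $N\le\sum_{i\le n}\binom mi\le(2m)^n$, as in [1].

Let $k\ge3$ and apply the cutting lemma with $r=2m/k$. This is allowed because $m\ge k-1$. Move the elements of $X$ slightly, without changing any neuron output, so that they lie in the interiors of the simplices. In one such interior, all but at most $k/2$ neurons are constant. The outputs $M$ restricted to it form a space of dimension at most $k/2+1<k$. Hence it contains fewer than $k$ elements, and $N\le Ck(2m/k)^n$. ∇∇

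In high dimension we use the classical counting argument for coin weighing [9].

*Proposition 1:* Let $j=\lfloor k/2\rfloor$. A $k$-universal layer on the $2^n$ vertices of the hypercube has

$$m\ge\frac{j(n-\log j)}{\log(j+1)},$$

even if the $h_i$ are arbitrary $0/1$-valued functions.

*Proof:* By Observation 1, different $j$-element sets $S$ have different vectors $\big(\sum_{x\in S}h_i(x)\big)_{i\le m}$. Thus $(j+1)^m\ge\binom{2^n}{j}\ge(2^n/j)^j$. ∇∇

## III. FUNCTION REALIZATION ON A GRID

### A. Random Hidden Neurons

*Definition 2:* A nonempty set $T\subseteq X$ is *null* for a layer if some $\mu$ with support exactly $T$ has $\mu(h_i)=0$ for all $i$.

By Observation 1, a layer with no null set of size at most $k$ is $k$-universal. A tightly clustered set is seldom cut by a random neuron, but there are also few such sets. To balance these effects, we give each $T$ a prefix-free binary description of length $\lambda(T)$ and use Kraft's inequality,

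$$\sum_T2^{-\lambda(T)}\le1.\tag{1}$$

*Lemma 1:* Let $m$ neurons be drawn independently from a distribution under which $\Pr[\mu(h)\ne0]\ge\delta$ for every $\mu$ with support $T$. Then

$$\Pr[T\text{ is null}]\le\Pr[\mathrm{Bin}(m,\delta)<|T|].$$

If $m\delta\ge2|T|$, this is at most $e^{-m\delta/8}$.

*Proof:* Let $K_i$ be the space of functions $\mu$ on $T$ with $\mu(h_1)=\dots=\mu(h_i)=0$. Call step $i$ a success if $K_i\ne K_{i-1}$, or if $K_{i-1}$ contains no function with support $T$. Given the past, each step succeeds with probability at least $\delta$. If $T$ is null, every success lowers the dimension and $K_m\ne\{0\}$, so there are fewer than $|T|$ successes. The last assertion is Chernoff's bound. ∇∇

The following isolation argument is familiar from the analysis of random layers; see, e.g., [10].

*Observation 2:* Let $\mu$ have support $T$. Fix $a\in E^n$ and numbers $\gamma_x>0$. Call $x\in T$ *isolated* if $|a^T(y-x)|>\gamma_x$ for all other $y\in T$. For each isolated $x$, there is an open interval of thresholds $t$, of length $\gamma_x/2$ and with endpoint $a^Tx$, on which $\mu(h)\ne0$. These intervals are disjoint.

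*Proof:* On each of the two intervals of that length adjoining $a^Tx$, the value $\mu(h)$ is constant. The two values differ by $\mu(x)\ne0$, so one is nonzero. The projections of isolated points $x,y$ are more than $(\gamma_x+\gamma_y)/2$ apart, which gives disjointness. ∇∇

### B. An Upper Bound for the Grid

Let $G=\{0,\dots,q-1\}^n$, where $n,q\ge2$. For a $j$-element set $T\subseteq G$, put

$$\Pi(x)=1+\sum_{y\in T-\{x\}}\frac1{\|x-y\|},\qquad D=\sum_{x\in T}\frac1{\Pi(x)},\qquad J=j^{1-1/n}.$$

Any $v$ distinct nonzero integer vectors $u$ satisfy

$$\sum_u\|u\|^{-1}\le Cv^{1-1/n},\tag{2}$$

because the $i$-th shortest has length at least $ci^{1/n}$. Hence $\Pi(x)\le CJ$ and

$$D\ge cj^{1/n}.\tag{3}$$

*Lemma 2:* The nonempty subsets of $G$ have prefix-free descriptions with $\lambda(T)\le CD(J+\log q)$.

*Proof:* For $1\le i\le\lceil\log q\rceil$, let $N_i$ be the number of half-open dyadic cubes of side $2^i$ that meet $T$. Working downward from the largest cube, record which of the $2^n$ children of each occupied cube are occupied. This describes $T$ in $2^n\sum_iN_i$ bits.

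Fix $i$ and choose a representative from $T$ in each occupied cube. For $y\in T$, at most $3^n$ representatives lie in the cube of $y$ or in an adjacent cube. A representative in any other cube, displaced from that of $y$ by $2^iu$, is at distance at least $c2^i\|u\|$ from $y$. By (2), the sum of $\Pi$ over the representatives is at most $Cj(1+2^{-i}N_i^{1-1/n})$. The Cauchy–Schwarz inequality gives

$$N_i^2\le CDj\,(1+2^{-i}N_i^{1-1/n}).$$

Solving for $N_i$ and using (3),

$$N_i\le C(Dj)^{1/2}+C(2^{-i}Dj)^{n/(n+1)}\le CDJ^{1/2}+C2^{-in/(n+1)}DJ.$$

Since $J\ge j^{1/2}$, the indices with $2^i<j^2$ contribute at most $CDJ$ to $\sum_iN_i$.

For the other indices, join two elements of $T$ when their distance is at most $j$. In a connected component with $v$ elements, $\Pi(x)\le2+Cv^{1-1/n}$. Each component therefore contributes at least $c$ to $D$, so there are at most $CD$ components. Each has diameter less than $j^2$ and meets at most $2^n$ cubes of side $2^i\ge j^2$. Thus $N_i\le CD$ for these indices, and they contribute at most $CD\log q$. ∇∇

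*Theorem 2:* For $n,q\ge2$ and $2\le k\le q^n$,

$$c\,qk^{1-1/n}\le U(G,k)\le C\,q\,(k^{1-1/n}+\log q),$$

with constants depending only on $n$. In particular, $U(G,k)=\Theta(qk^{1-1/n})$ when $n$ is fixed and $k\ge\log^2q$.

*Proof:* The lower bound is Theorem 1. For the upper bound, choose $a$ uniformly on the unit sphere and, independently, $t$ uniformly in $[-q\sqrt n,q\sqrt n]$. There is a constant $b\ge1$ with $\Pr[|a^Tu|\le\gamma]\le b\gamma/\|u\|$ for all $u\ne0$ and $\gamma>0$. With $\gamma_x=1/(2b\Pi(x))$, each $x\in T$ is isolated with probability at least $1/2$. By Observation 2, Lemma 1 applies with $\delta=cD/q$.

Take $m=\lceil C_0q(k^{1-1/n}+\log q)\rceil$. For a large enough constant $C_0$, (3) and Lemma 2 give $m\delta\ge\max\{2|T|,\,8(\lambda(T)+1)\}$ whenever $1\le|T|\le k$. So $T$ is null with probability at most $2^{-\lambda(T)-1}$. By (1), the layer is $k$-universal with probability at least $1/2$. ∇∇

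## IV. AN UPPER BOUND FOR SWITCHING INPUTS

Write the hypercube as $Q=\{-1,1\}^n$. Throughout this section, $n$ is sufficiently large, $n^2\le k\le2^n$, and $T$ is a nonempty subset of $Q$ with at most $k$ elements. The numerical exponents have not been optimized.

Associate with $x\in Q$ the unit vector $\hat x=(x/\sqrt n,\,1)/\sqrt2$ in $E^{n+1}$, and put

$$d(x,y)=\|\hat x-\hat y\|/\sqrt2.$$

Then $nd(x,y)^2$ is the Hamming distance, so $n^{-1/2}\le d(x,y)\le1$ for $x\ne y$.

A *Gaussian neuron* has $h(x)=1$ exactly when $g^T\hat x>0$, where $g$ is a standard Gaussian vector in $E^{n+1}$. Equivalently, its weights are $N(0,1/n)$ and its threshold is $N(0,1)$, all independent. Since $\hat x^T\hat y=1-d(x,y)^2$, for $x\ne y$

$$\text{the density of }(g^T\hat x,\,g^T\hat y)\text{ is at most }1/d(x,y).\tag{4}$$

There are up to about $2^{nk}$ sets $T$ to exclude, so a constant probability of $\mu(h)\ne0$ will not suffice for all of them. We show that a set with a long description contains many elements whose neuron outputs can be reversed one at a time. This makes $\mu(h)=0$ polynomially unlikely for the neurons passing near those elements.

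### A. Description of an Input Set

Let $L=\lceil kn^{-1.1}\rceil$. For $x\in T$, let $\rho_x$ be the least radius of a closed $d$-ball about $x$ containing at least $L$ elements of $T$. If $|T|<L$, put $\rho_x=1$. Thus $n^{-1/2}\le\rho_x\le1$, and fewer than $L$ elements of $T$ are at distance less than $\rho_x$ from $x$. Define

$$\Delta=\max\Big\{n^{-1/2},\ \frac1k\sum_{x\in T}\rho_x\Big\}.$$

*Lemma 3:* If $\mu$ has support $T$ and $h$ is a Gaussian neuron, then $\Pr[\mu(h)\ne0]\ge c\Delta$.

*Proof:* Put $\Pi(x)=1+\sum_{y\in T-\{x\}}1/d(x,y)$ and $\gamma_x=1/(4\Pi(x))$. The variable $a^T(y-x)$ is $N(0,4d(x,y)^2)$, so $x$ is isolated with probability at least $3/4$. With probability at least $1/2$, it is isolated and $|a^Tx|\le2$. The density of $t$ is bounded below on $[-3,3]$. Observation 2 therefore gives $\Pr[\mu(h)\ne0]\ge c\sum_x1/\Pi(x)$.

The claim follows from $\Pi(x)\le|T|\sqrt n$ and $\Pi(x)\le1+L\sqrt n+k/\rho_x\le2k/\rho_x$. ∇∇

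*Definition 3:* Let $B=\sum_{x\in T}\hat x\hat x^T+(k/n)I$. A vertex $y$ is *free* with respect to $T$ if $\hat y^TB^{-1}\hat y\ge n^{0.9}/k$.

The quantity in this definition is the ridge leverage score used in regression [11].

*Observation 3:* At most $(n+1)^{3n^{0.9}}$ vertices of $Q$ are not free.

*Proof:* Suppose the nonfree vertices take every sign pattern on some set of $v$ coordinates. Let $\varepsilon\in E^{n+1}$ have entries $\pm1$ on these coordinates and zero elsewhere. Some nonfree $y$ has $\varepsilon^T\hat y=v/\sqrt{2n}$. By the Cauchy–Schwarz inequality,

$$v^2/(2n)\le(\varepsilon^TB\varepsilon)\,n^{0.9}/k.$$

The first $n$ diagonal entries of $B$ are at most $3k/(2n)$. Averaging over $\varepsilon$ gives $v\le3n^{0.9}$. By Sauer's lemma [12], a subset of $Q$ that takes every sign pattern on no set of more than $v$ coordinates has at most $(n+1)^v$ elements. ∇∇

Call $x\in T$ *costly* if it is free and $\rho_x\ge n^{-0.02}$. For $\rho=1,\frac12,\frac14,\dots$, let $F_\rho$ be the set of costly elements with $\rho\le\rho_x<2\rho$. Fix a value of $\rho$ maximizing $\rho|F_\rho|$, and write $F=F_\rho$.

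*Lemma 4:* The sets $T$ have prefix-free descriptions with

$$n\le\lambda(T)\le C\big(kn^{0.99}\Delta+n\rho|F|\big).$$

*Proof:* We first select centers. If $|T|<L$, select any one element. Otherwise, scan $T$ in order of increasing $\rho_x$, and select $x$ if its closed ball of radius $\rho_x$ shares no element of $T$ with a previously selected ball. There are at most $n^{1.1}$ centers, and every $x\in T$ is within distance $2\rho_x$ of one.

The description begins with $|T|$, the number and list of centers, and the integer matrix $\sum_{x\in T}(x,1)(x,1)^T$, which determines $B$. This takes at least $n$ bits. Since $k\ge n^2$, it takes at most

$$C(n^{2.1}+n^2\log k)\le kn^{0.49}\le kn^{0.99}\Delta$$

bits. Each element is then named in one of two ways, indicated by a flag.

The first way gives a center, the Hamming distance from it, and an index among the vertices at that distance. The Hamming distance is at most $4n\rho_x^2$, so the cost is at most

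$$C\log n+Cn\rho_x^2\log(2/\rho_x)\le Cn\rho_x^{3/2}$$

bits. The second way, available for nonfree elements, gives an index among the nonfree vertices. By Observation 3, it costs at most $n^{0.91}$ bits.

If $\rho_x<n^{-0.02}$, the first way costs at most $Cn^{0.99}\rho_x$. If $\rho_x\ge n^{-0.02}$ and $x$ is not free, so does the second. These elements together cost at most $Ckn^{0.99}\Delta$. The costly elements, named in the first way, take at most

$$Cn\sum_{\rho'}(\rho')^{3/2}|F_{\rho'}|\le Cn\rho|F|\sum_{\rho'}(\rho')^{1/2}\le Cn\rho|F|$$

bits, where $\rho'$ runs over $1,\frac12,\frac14,\dots$. ∇∇

### B. Reversing the Output at a Free Element

Put $p=n^{0.2}/k$. For a nonempty set $Y\subseteq Q$ and a Gaussian neuron, define

$$W=\{y\in Y:|g^T\hat y|\le p\}.$$

Let $\nu$ be the expected size of $W$, so that $cp|Y|\le\nu\le p|Y|$. Let $A_Y$ be the event $|W|\ge\nu/2$. This event depends on $Y$ but not on $T$ or $\mu$.

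We use the Littlewood–Offord inequality of Erdős [13]: a linear combination of $v\ge1$ independent fair bits, with nonzero coefficients, takes any given value with probability at most

$$2^{-v}\binom v{\lfloor v/2\rfloor}\le\min\{\tfrac12,v^{-1/2}\}.$$

The outputs of a neuron on $T$ are not independent. The next lemma shows that its outputs on $W$ nearly are.

*Lemma 5:* Let $\mu$ have support $T$, and let $Y$ be a nonempty set of free elements of $T$. Then

$$\Pr[\mu(h)=0\text{ and }A_Y]\le\min\{\tfrac12,\sqrt{2/\nu}\}\Pr[A_Y]+C\nu n^{-0.2}.$$

*Proof:* Fix $y\in Y$ and put $z=B^{-1}\hat y/(\hat y^TB^{-1}\hat y)$. Then $\hat y^Tz=1$ and $z^TBz\le kn^{-0.9}$. Consequently,

$$1\le\|z\|\le n^{0.05},\qquad\sum_{x\in T}(\hat x^Tz)^2\le kn^{-0.9}.\tag{5}$$

We first show that

$$\sum_{x\in T-\{y\}}\frac{|\hat x^Tz|}{d(x,y)}\le5kn^{-0.4}.\tag{6}$$

A term with $|\hat x^Tz|\ge1/2$ is at most $2\sqrt n(\hat x^Tz)^2$, so these terms total at most $2kn^{-0.4}$. For any other term, $1/2\le(\hat y-\hat x)^Tz\le\sqrt2\,d(x,y)n^{0.05}$, and hence $1/d(x,y)\le3n^{0.05}$. By (5) and the Cauchy–Schwarz inequality, these terms total at most $3kn^{-0.4}$. This proves (6).

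Let $\omega(g)=\big(W,(h(x))_{x\in T}\big)$, and let $\pi$ be its distribution. Let $\sigma_y$ act on such pairs by complementing $h(y)$ if $y\in W$, and doing nothing otherwise. We claim that

$$\|\pi-\sigma_y\pi\|_1\le Cp^2kn^{-0.4}.\tag{7}$$

Define $Rg=g-2(g^T\hat y)z$ on the slab $|g^T\hat y|\le p$, and $Rg=g$ elsewhere. On the slab, $R$ negates $g^T\hat y$ and is a linear involution of determinant $-1$. Thus $R$ preserves Lebesgue measure.

The map $R$ changes $g^T\hat x$ by at most $2p|\hat x^Tz|$. Apart from an event of probability zero, $\omega(Rg)\ne\sigma_y\omega(g)$ therefore requires two things: $|g^T\hat y|\le p$, and $g^T\hat x$ lies within $2p|\hat x^Tz|$ of $0$, $p$, or $-p$ for some $x\in T-\{y\}$. By (4) and (6), this has probability at most

$$\sum_{x\in T-\{y\}}\frac{2p\cdot12p|\hat x^Tz|}{d(x,y)}\le120p^2kn^{-0.4}.\tag{8}$$

It remains to compare the distributions of $g$ and $Rg$. Let $\varphi$ be the Gaussian density, and put $\eta(g)=\frac12\big|\|Rg\|^2-\|g\|^2\big|$. Then $\eta(Rg)=\eta(g)$ and

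$$|\varphi(Rg)-\varphi(g)|\le\eta(g)\big(\varphi(Rg)+\varphi(g)\big).$$

The function $\eta$ vanishes off the slab, and on it $\eta(g)\le2p|g^Tz|+2p^2\|z\|^2$. Given $g^T\hat y=u$, the variable $g^Tz$ is $N(u,\|z\|^2-1)$. The slab has probability at most $p$, and $p\|z\|\le1$. Hence

$$\int|\varphi(Rg)-\varphi(g)|\,dg\le2\int\eta\,\varphi\,dg\le Cp^2\|z\|\le Cp^2kn^{-0.4}.$$

Together with (8), this proves (7).

The averaging operators $(\mathrm{id}+\sigma_y)/2$, $y\in Y$, commute and do not increase the $\ell_1$ norm. Applying all of them to $\pi$ gives a distribution $\bar\pi$. By (7) and the triangle inequality,

$$\|\pi-\bar\pi\|_1\le C|Y|p^2kn^{-0.4}\le C\nu n^{-0.2}.$$

Under $\bar\pi$, the set $W$ has its original distribution. Given $W$ and the outputs on $T-W$, the outputs on $W$ are independent fair bits. On $A_Y$ there are at least $\max\{1,\nu/2\}$ such bits, and the inequality of Erdős completes the proof. ∇∇

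### C. The Number of Hidden Neurons

Let $s=\lceil kn^{-0.1}\rceil$.

*Lemma 6:* Every $T$ has at least one of the following properties.

a) For every $\mu$ with support $T$,
$$\Pr[\mu(h)\ne0]\ge c\lambda(T)/(kn^{0.99}).$$

b) There is an $s$-element set $Y$ such that
$$\Pr[A_Y]\ge\max\{n^{-0.03},\,c\lambda(T)/(kn)\}$$
and $\Pr[\mu(h)=0\mid A_Y]\le Cn^{-0.05}$ for every $\mu$ with support $T$.

*Proof:* If $n\rho|F|\le kn^{0.99}\Delta$, Lemmas 3 and 4 give a). Otherwise $F$ is nonempty, and

$$\rho>n^{-0.02}/2,\qquad|F|\ge kn^{-0.51},\qquad\lambda(T)\le Cn\rho|F|.\tag{9}$$

For $y\in F$,

$$\sum_{x\in F-\{y\}}\frac1{d(x,y)}\le L\sqrt n+\frac{|F|}\rho\le\frac{2|F|}\rho.$$

The mean of $1/d$ over pairs of distinct elements of $F$ is therefore at most $3/\rho$. By averaging, the same holds for some $Y\subseteq F$ with $|Y|=\min\{|F|,s\}$.

By (4), the second moment of $|W|$ is at most $\nu+C\nu^2/\rho$. The Paley–Zygmund inequality gives

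$$\Pr[A_Y]\ge c\min\{\nu,\rho\}.\tag{10}$$

Since $\nu\le2n^{0.1}$, we have $\nu/\Pr[A_Y]\le Cn^{0.12}$. Lemma 5 now yields

$$\Pr[\mu(h)=0\mid A_Y]\le\min\{\tfrac12,\sqrt{2/\nu}\}+Cn^{-0.08}.\tag{11}$$

If $|F|\ge s$, then $\nu\ge cn^{0.1}$ and $\Pr[A_Y]\ge c\rho$. Property b) follows from (9), (11), and $|F|\le k$.

If $|F|<s$, then $|F|n^{0.1}/k\le1$ and $\nu\ge c|F|n^{0.2}/k$. By (9)–(11),

$$\Pr[\mu(h)\ne0]\ge\tfrac13\Pr[A_Y]\ge\frac{c\rho|F|n^{0.1}}k\ge\frac{c\lambda(T)}{kn^{0.9}},$$

which gives a). ∇∇

*Theorem 3:* There is an absolute constant $C_0$ such that, for all sufficiently large $n$ and all $n^2\le k\le2^n$, a layer of

$$m=\lceil C_0\,nk/\log n\rceil$$

independent Gaussian neurons is $k$-universal on $Q$ with probability at least $1-2^{1-n}$.

*Proof:* Let $\mathcal G$ be the following event: for every $s$-element $Y\subseteq Q$ with $\Pr[A_Y]\ge n^{-0.03}$, at least $m\Pr[A_Y]/2$ of the neurons satisfy $A_Y$. Since $ns\le2kn^{0.9}$, Chernoff's bound gives

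$$\Pr[\mathcal G\text{ fails}]\le2^{ns}\exp(-mn^{-0.03}/8)\le2^{-n}.$$

We show that, for every $T$,

$$\Pr[\mathcal G\text{ holds and }T\text{ is null}]\le4^{-\lambda(T)}.\tag{12}$$

Suppose $T$ has property a). Together with Lemma 3, this lets us apply Lemma 1 with $\delta=c\max\{n^{-1/2},\lambda(T)/(kn^{0.99})\}$. For large $n$, both $m\delta\ge2k$ and $m\delta/8\ge2\lambda(T)$ hold. This proves (12).

Suppose $T$ has property b), and fix a corresponding $Y$. Condition on which neurons satisfy $A_Y$, and let $u$ be their number. The event $\mathcal G$ can hold only if

$$u\ge m\Pr[A_Y]/2\ge2k.$$

These $u$ neurons are independent, each distributed as a Gaussian neuron conditioned on $A_Y$. If $T$ is null for the whole layer, it is null for them. By Lemma 1 with $\delta=1-Cn^{-0.05}$, this has conditional probability at most

$$2^u(Cn^{-0.05})^{u/2}\le n^{-0.02u}\le2^{-0.01C_0nk\Pr[A_Y]}\le4^{-\lambda(T)},$$

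provided $C_0$ is large enough. This again proves (12).

Finally, $\lambda(T)\ge n$ and (1) give $\sum_T4^{-\lambda(T)}\le2^{-n}$. Thus, except with probability $2^{1-n}$, there is no null set of size at most $k$. ∇∇

*Corollary 1:* Fix $A\ge2$. For $n^2\le k\le n^A$ and $n\to\infty$,

$$U(Q,k)=\Theta(nk/\log n),$$

where only the constant in the lower bound depends on $A$.

*Proof:* Combine Theorem 3 with Proposition 1. ∇∇

*Remarks:*

1. The estimate $\Pr[\mu(h)\ne0]\ge cn^{-1/2}$ in the proof of Lemma 3 does not use $k\ge n^2$. With Lemma 1 and a union bound, it gives $U(Q,k)=O(n^{3/2}k)$ for every $k$.

2. The construction in [1] makes the matrix of hidden outputs triangular. Suppose a fixed layer, together with the constant function, contains such a triangular matrix for every set of at most $k$ vertices. Then each such set has a function that equals $1$ on exactly one of its elements. For $2\le k\le2^n/64$, a family with this property has $\Omega(k\log(2^n/k))$ members [14]. Triangular constructions therefore need $\Omega(nk)$ neurons in the range of Corollary 1, and cannot attain its bound.

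## V. CONCLUSION

The results can be read as statements about a fixed hidden layer with $m$ neurons. In fixed dimension $n$, it can be $k$-universal only on domains with $O(m^n/k^{n-1})$ elements. For $n\ge2$, grids of side $q$ attain this order when $k\ge\log^2q$. On the hypercube, for fixed $A$ and $n^3\le m\le n^A$, a random layer can store arbitrary values at any $cm\log n/n$ vertices, even if they are chosen after the layer is revealed. No layer of $m$ binary-valued units does better by more than a constant factor depending on $A$.

The bounds proved here do not match in general for grids with $k<\log^2q$, or for the hypercube with $k<n^2$. For superpolynomial $k\le2^{n/2}$, they place $U(Q,k)$ between constant multiples of $nk/\log k$ and $nk/\log n$.
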